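# Entangled Two-Qubit States Cannot Be Compressed by LOCC below Their Local Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much quantum storage two distant parties need to keep many copies of a shared mixed state. Encoding and decoding are done by LOCC, and classical communication and classical memory are free. We determine the first-order rate region for every two-qubit state. A separable state needs no storage. For an entangled two-qubit state, however weakly entangled, each party needs the von Neumann entropy of its own marginal, and below this rate the fidelity vanishes exponentially. The converse follows from a conservation law: an LOCC protocol that returns almost all copies of such a state preserves both local entropies and the joint entropy to first order, even conditionally on its complete classical record. To prove it, we introduce a sequence of entanglement measures defined by complex interpolation and analyze near-equality in their superadditivity. As an application, the three entropies scale with the conversion rate in any asymptotically reversible conversion between entangled two-qubit states.

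## I. Introduction

Kumagai and Hayashi [1], [2] formulated LOCC compression through an entanglement storage. Two parties convert $n$ copies of a shared state into a state of a small quantum system, and later regenerate the copies. Both steps use local operations and classical communication (LOCC). For a pure state the first-order storage rate is the entropy of entanglement [3], [4], and [1] determines the second-order behavior. The treatment of mixed states is listed in [1] as a future problem.

For a mixed state $\rho$, even the first order is unclear. The content of the storage can be teleported, so the entanglement cost [5] is a lower bound on the rate. Schumacher compression on each side gives the upper bounds $S(\rho_A)$ and $S(\rho_B)$. These bounds coincide for pure states but can be far apart for mixed states. Moreover, the upper bounds look wasteful. The decoder only has to regenerate the state and need not preserve a purification, so the parties might discard noise and recreate it later. For a separable state they can discard everything.

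We show that for two qubits no such saving is possible once the state is entangled. The rate region of every entangled two-qubit state is
$$s_A\ge S(\rho_A),\qquad s_B\ge S(\rho_B),$$
and the fidelity decays exponentially outside it (Theorem 16). No assumption on rank or symmetry is made. The converse allows unlimited classical memory and all separable operations. Thus the storage rate jumps at the boundary of the separable set, and it can exceed the entanglement cost by an arbitrarily large factor.

Earlier incompressibility results concern different tasks. The theorem of Koashi and Imoto [6], its extension [7], and the one-shot bounds of [8] treat an encoder acting on one system while a reference stays passive. Here both parties act and communicate. Exact single-copy LOCC interconversion of mixed states is studied in [9]. The local determinant bounds used there are not stable under the errors allowed here. The entanglement cost of two qubits is now known [10]. It is also known that mixed entangled two-qubit states cannot be converted reversibly into Bell pairs; see [11], where this case is credited to Dong et al. That result excludes storage in the form of Bell pairs, whereas our storage may hold any state. To our knowledge, the storage rate of a general two-qubit state has not been determined before.

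The difficulty is that the local entropy is not an entanglement measure, since the decoder can raise it by adding noise. We therefore condition on the complete classical record of the protocol. We then prove that a typical output pair is almost independent of this record and of the preceding pairs. The proof has three steps.

1. We construct measures $E_2,E_3,\dots$ that are superadditive whenever a two-qubit system is split off. A protocol that returns its input nearly saturates all these inequalities.
2. Saturation for $E_m$ forces algebraic curves attached to the conditional states of a pair to pass through one point. Infinitely many such points force a common point at infinity, and this fixes the marginal of one of the two qubits.
3. Monotonicity of the mutual information then decouples the whole pair.

Several ingredients come from earlier work. Complex interpolation [12] is an established tool for entropy inequalities [13], [14], and analytic families give converses for distillation in [15], [16]. The passage from multiplicative dual constraints to superadditivity appears in [17]. Our multiplicativity proof uses the entrywise Hölder argument of [18]. The algebraic curve extends Wootters' spectrum [19], and its use is modeled on the factorization of matrix polynomials in [20].

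Section II introduces the measures and the curve. Section III treats one pair correlated with an arbitrary system. Section IV gives the conservation law and the rate region, and Section V gives consequences. All longer proofs are collected in Section VI. Section VII concludes.

## II. Interpolated Entanglement Measures

All spaces are finite-dimensional, and entropies are in bits. A *separable operation* is a channel with finitely many product Kraus operators $L_k=L_k^A\otimes L_k^B$. Every LOCC protocol is of this form. For an input $\rho^{\otimes n}$ and a set $\mathcal K$ of indices with total probability $P>0$, the *recorded output* is
$$\tau=\frac1P\sum_{k\in\mathcal K}|k\rangle\langle k|_K\otimes L_k\rho^{\otimes n}L_k^\dagger .\tag{1}$$
We count the register $K$ as part of Alice's system.

### A. Definition

Fix an integer $m\ge2$, and put $q=2m$ and $p=q/(q-1)$. We identify a bipartite vector $\psi$ with its coefficient matrix and write $\|\psi\|_p$ for the Schatten norm. Let
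$$\mathcal F=\mathrm{conv}\{\psi\psi^\dagger:\|\psi\|_p\le1\}.$$
An operator $g$ is a *$p$-contraction* if $\|g\psi\|_2\le\|\psi\|_p$ for all $\psi$. By duality, this is equivalent to $\|g^\dagger\zeta\|_q\le\|\zeta\|_2$ for all $\zeta$.

Let $\mathbb S=\{z:0<\mathrm{Re}\,z<1\}$, and let $\mu$ be the harmonic measure on $\partial\mathbb S$ seen from $1/2$. Boundary values of bounded holomorphic functions are understood almost everywhere.

**Definition 1.** Let $N$ be a matrix whose columns lie in a bipartite space. Let $\|N\|_{[0]}$ be its Hilbert–Schmidt norm, and put
$$\|N\|_{[1]}=\min\{r\ge0: NN^\dagger\le r^2\sigma\text{ for some }\sigma\in\mathcal F\}.$$
For $0<\theta<1$, the interpolation norm $\|N\|_{[\theta]}$ is the infimum of $\max_{j=0,1}\operatorname{ess\,sup}_t\|M(j+it)\|_{[j]}$ over bounded holomorphic $M$ on $\mathbb S$ with $M(\theta)=N$.

Since elements of $\mathcal F$ have trace at most one,
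$$\|N\|_{[0]}\le\|N\|_{[\theta]}\le\|N\|_{[0]}^{1-\theta}\|N\|_{[1]}^\theta\le\|N\|_{[1]}.\tag{2}$$

**Lemma 2.** *For every full-rank bipartite state $\tau$ there is a holomorphic square-matrix function $M$ on $|\mathrm{Re}\,z|<1$, bounded by a constant depending only on $m$ and the dimension, with the following properties. Put $G(z)=M(-\bar z)^\dagger$ and $g(z)=\tau^{-1/2}G(z)$.*

*(i) $M(0)=\sqrt\tau$, $g(z)M(z)=\sqrt\tau$, and $g(it)$ is unitary for real $t$.*

*(ii) For almost every $t$, the operator $\sigma_t=M(1+it)M(1+it)^\dagger$ lies in $\mathcal F$, and $g(1+it)$ is a $p$-contraction.*

We call $M,G,g$ the *extremal functions* of $\tau$. We write $W_t=g(1+it)^\dagger g(1+it)$, so that $\mathrm{Tr}\,W_t\sigma_t=1$.

**Definition 3.** For a full-rank state $\tau$, let $E_m(\tau)=2\,\mathrm{Tr}\,\tau g'(0)$.

**Proposition 4.** *The number $E_m(\tau)$ is real. For $0<\theta\le1/3$,*
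$$E_m(\tau)\le\frac2\theta\ln\|\sqrt\tau\|_{[\theta]}\le E_m(\tau)+C_0\theta,\tag{3}$$
*where $C_0$ depends only on $m$ and the dimension. Moreover, with no assumption on ranks, the state (1) satisfies*
$$\|\sqrt\tau\|_{[\theta]}\le P^{-1/2}\|\sqrt\rho\|_{[\theta]}^n.\tag{4}$$

By (2) and (3), $E_m$ is nonnegative and does not depend on the choice of extremal functions. Lemma 2 and Proposition 4 are proven in Sections VI-A and VI-B.

### B. Tangent Operators for Two Qubits

Let $\Sigma=-\sigma_y\otimes\sigma_y$, and put $Y^\sharp=\Sigma Y^T\Sigma$ for a $4\times4$ matrix $Y$. The map $\sharp$ is a linear involution that reverses products. It preserves Hermiticity and determinants, and it commutes with conjugation by local unitaries.

Let $C$ be the concurrence, extended homogeneously to positive operators. It is the convex roof of $C(\psi\psi^\dagger)=2|\det\psi|$. We use three known facts.

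- **(W1)** $C(\sigma)=\max\{0,\lambda_1-\lambda_2-\lambda_3-\lambda_4\}$, where $\lambda_1\ge\dots\ge\lambda_4$ are the square roots of the eigenvalues of $\sigma\sigma^\sharp$ [19].
- **(W2)** Every state is a mixture of pure states that all have its concurrence [19].
- **(W3)** The maps $\sigma\mapsto L\sigma L^\dagger$ with $L\in SL_2\otimes SL_2$ preserve $C$, and every $\sigma>0$ can be made Bell-diagonal by one of them [21].

Let $f(c)=\|\psi\|_p^2$ for a unit vector $\psi$ of concurrence $c\in[0,1]$. The tangent line of $f$ at $c$ has intercept $a=f(c)-cf'(c)$ and slope $b=f'(c)$.

**Definition 5.** A *tangent operator* with parameter $c\in(0,1]$ is a positive semidefinite operator $W=a+b\Omega$ where, in some local orthonormal bases and for some $\kappa>0$,
$$\Omega=|00\rangle\langle11|+|11\rangle\langle00|-\kappa|01\rangle\langle01|-\kappa^{-1}|10\rangle\langle10|.\tag{5}$$
A vector $\chi\neq0$ with $\langle\chi|W|\chi\rangle=\|\chi\|_p^2$ is a *contact vector*. We denote by $\mathcal C_W$ the closed convex cone generated by the operators $\chi\chi^\dagger$ of contact vectors.

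**Lemma 6.** *(i) The function $f$ is continuously differentiable, increasing and strictly convex, with $f(0)=1$ and $f'(0)=0$. For $c=1/\cosh x$,*
$$\frac ba=\frac{\sinh((1-p/2)x)}{\sinh(px/2)}\in(0,1),\tag{6}$$
*where the value at $x=0$ is $(2-p)/p$.*

*(ii) If $W$ is a tangent operator, then $W^{1/2}$ is a $p$-contraction. In the bases of (5), every contact vector has $\chi_{00},\chi_{11}>0$ up to a global phase. Every $\sigma\in\mathcal C_W$ satisfies*
$$\mathrm{Tr}\,\sigma\Omega=c\,\mathrm{Tr}\,\sigma,\qquad(\sigma\Omega)^\sharp=\sigma\Omega,\qquad\sigma^\sharp=\Omega\sigma\Omega.\tag{7}$$

*(iii) For a full-rank two-qubit state and almost every $t$, put $c_t=C(\sigma_t)/\mathrm{Tr}\,\sigma_t$. If $c_t=0$, then $W_t=1$. Otherwise $W_t$ is a tangent operator with parameter $c_t$, and $\sigma_t\in\mathcal C_{W_t}$.*

From now on $AB$ is a pair of qubits and $R$ is an arbitrary bipartite system. The joint system $ABR$ is divided between the same two parties. A *test* is an operator $X$ on $R$ with $0\le X\le1$. Identity factors are often omitted.

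**Lemma 7.** *Let $W$ be a tangent operator.*

*(i) If $g$ is a $p$-contraction on $R$, then $W^{1/2}\otimes g$ and $1\otimes g$ are $p$-contractions on $ABR$.*

*(ii) For each $j$, let $g_j$ be a $p$-contraction and $X_j$ a test on a system $R_j$. Let $\sigma_j\in\mathcal F$ be an operator on $ABR_j$. If $\mathrm{Tr}\,(W\otimes g_j^\dagger g_j)\sigma_j\to1$, then every limit point of $\mathrm{Tr}_{R_j}[X_jg_j\sigma_jg_j^\dagger]$ lies in $\mathcal C_W$.*

The dimensions of $R_j$ may be unbounded. Lemmas 6 and 7 are proven in Sections VI-C and VI-D.

### C. The Spectral Curve

**Definition 8.** For a $4\times4$ matrix $Y$, let
$$\mathcal P_Y(\lambda,w)=\det\big(\lambda^2-w\lambda(Y-Y^\sharp)-YY^\sharp\big).$$
Applying $\sharp$ inside the determinant shows that $\mathcal P_Y$ is even in $\lambda$ and in $w$. Write its roots in $\lambda$ as $\pm\lambda_1(w),\dots,\pm\lambda_4(w)$, and let
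$$\mathcal Q_Y(y,w)=\prod_{\varepsilon\in\{\pm1\}^4}\Big(y-\sum_{k}\varepsilon_k\lambda_k(w)\Big).$$

This product is a symmetric polynomial in the $\lambda_k^2$, and hence a polynomial in $(y,w)$. By (W1), the concurrence of an entangled state $Y$ is a root of $\mathcal Q_Y(\cdot,0)$. To a tangent operator with parameter $c$ we attach the point $(y,w)$ given by
$$w=\frac ba,\qquad y=\frac{w+c}{1+wc}.\tag{8}$$

**Lemma 9.** *The polynomial $\mathcal P_Y$ has real coefficients if $Y$ is Hermitian, and also if $Y=\sigma W$ with $W$ a tangent operator and $\sigma\in\mathcal C_W$. In the second case, if $\mathrm{Tr}\,Y=1$, then $\mathcal Q_Y$ vanishes at the point (8).*

**Lemma 10.** *Let $\omega$ range over a line segment of two-qubit states. If the polynomials $\mathcal Q_\omega$ have infinitely many common zeros, then $\omega_A$ or $\omega_B$ is constant on the segment.*

Both lemmas are proven in Section VI-E.

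## III. One Pair Correlated with an Arbitrary System

Let $\tau$ be a full-rank state on $ABR$, and put
$$\Delta_m(\tau)=E_m(\tau)-E_m(\tau_{AB})-E_m(\tau_R).$$

**Proposition 11.** *Let $M$, $g$ and $g_R$ be extremal functions of $\tau$, $\tau_{AB}$ and $\tau_R$, respectively. Then $\xi(z)=(g(z)\otimes g_R(z))M(z)$ satisfies*
$$\int_{\partial\mathbb S}\|\xi-\sqrt\tau\|_{[0]}^2\,d\mu\le\Delta_m(\tau).\tag{9}$$
*In particular, $\Delta_m(\tau)\ge0$.*

The next theorem describes what happens when all these deficits are small.

**Theorem 12.** *Let $\tau_j$ be full-rank states on $ABR_j$ whose marginals on $AB$ converge to an entangled state $\rho$. If $\Delta_m(\tau_j)\to0$ for every $m\ge2$, then*
$$\min\{I(A:R_j),\,I(B:R_j)\}\to0 .$$

Theorem 12 decouples only one qubit. The following lemma will handle the other.

**Lemma 13.** *Let $\tau_j$ be states on $ABR_j$ whose marginals on $AB$ converge to an entangled state $\rho$. If $\min\{I(A:R_j|B),I(B:R_j|A)\}\to0$, then $I(AB:R_j)\to0$.*

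These three statements are proven in Sections VI-F, VI-G and VI-H.

## IV. Asymptotics for LOCC Compression via Restricted Storage

### A. Formulation

A *compression scheme* with storage $(N_A,N_B)$ consists of two LOCC protocols. The encoder maps $\rho^{\otimes n}$ to quantum systems of dimensions at most $2^{N_A}$ for Alice and $2^{N_B}$ for Bob, together with classical registers of any size. The decoder maps these back to $n$ pairs. No other entanglement is supplied. Let $F_n(\rho|N_A,N_B)$ be the supremum of the fidelity $\|\sqrt\pi\sqrt{\rho^{\otimes n}}\|_1$ over the outputs $\pi$ of all such schemes.

**Definition 14.** For $\nu\in(0,1)$, a pair $(s_A,s_B)\in[0,\infty)^2$ is *$\nu$-achievable* if $\liminf_nF_n(\rho|s_An,s_Bn)\ge\nu$. The rate region $\mathcal R_\rho(\nu)$ is the closure of the set of these pairs.

The converse uses only that the whole scheme is a separable operation with
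$$\operatorname{rank}L_k^A\le2^{N_A},\qquad\operatorname{rank}L_k^B\le2^{N_B}.\tag{10}$$

### B. Conservation of Entropies

**Theorem 15.** *Let $\rho$ be an entangled two-qubit state. For infinitely many $n$, let $\tau$ be the recorded output (1) of a separable operation from $n$ qubit pairs to $l$ qubit pairs. Assume that, as $n\to\infty$,*
$$\frac ln\to1,\qquad P=2^{-o(n)},\qquad\frac1l\sum_{i=1}^l\tau_{A_iB_i}\to\rho .$$
*Then, for each $Z\in\{A,B,AB\}$,*
$$\frac1nS(Z^l|K)_\tau\to S(\rho_Z).$$

Only the average one-pair marginal has to be correct here. The proof is given in Section VI-I.

### C. First-Order Rate Region

**Theorem 16.** *For every two-qubit state $\rho$ and every $\nu\in(0,1)$,*
$$\mathcal R_\rho(\nu)=\begin{cases}[0,\infty)^2&\text{if $\rho$ is separable},\\ \{(s_A,s_B):s_A\ge S(\rho_A),\ s_B\ge S(\rho_B)\}&\text{if $\rho$ is entangled}.\end{cases}$$
*If $\rho$ is entangled and $s_A<S(\rho_A)$ or $s_B<S(\rho_B)$, then*
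$$\limsup_{n\to\infty}\frac1n\log F_n(\rho|s_An,s_Bn)<0.\tag{11}$$
*The same statements hold when the encoder and decoder are arbitrary separable operations.*

The proof is given in Section VI-J. The direct part needs no classical registers. Hence, in the model of [1], where $N_A=N_B$, the optimal rate of an entangled two-qubit state is $\max\{S(\rho_A),S(\rho_B)\}$.

## V. Related Topics

### A. Relation with the Entanglement Cost

Let entangled two-qubit states $\rho_j$ converge to a separable state $\sigma$ with mixed marginals. Their entanglement costs tend to zero, because the entanglement of formation is a continuous upper bound [5], [19]. Their optimal storage rates tend to $S(\sigma_A)>0$ and $S(\sigma_B)>0$, while $\sigma$ itself needs no storage. Keeping given copies of a state can therefore be arbitrarily more expensive than keeping enough Bell pairs to make them.

### B. Reversible Conversion

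Say that $\rho$ and $\omega$ are *reversibly interconvertible at rate* $r\in(0,\infty)$ if LOCC converts $\rho^{\otimes n}$ into $rn-o(n)$ copies of $\omega$, and $\omega^{\otimes n}$ into $n/r-o(n)$ copies of $\rho$, both with vanishing error in trace norm.

**Corollary 17.** *Suppose an entangled two-qubit state $\rho$ is reversibly interconvertible at rate $r$ with a bipartite state $\omega$ of any finite dimension. Then*
$$S(\rho_A)\le rS(\omega_A),\qquad S(\rho_B)\le rS(\omega_B),\qquad S(\rho)\le rS(\omega).$$
*If $\omega$ is also a two-qubit state, all three are equalities.*

The proof is given in Section VI-K. Taking $\omega$ pure recovers the irreversibility of mixed entangled two-qubit states mentioned in Section I.

## VI. Proofs of Theorems, Propositions and Lemmas

### A. Proof of Lemma 2

Use the pairing $\mathrm{Tr}\,GM$. In finite dimension, the dual of $\|\cdot\|_{[\theta]}$ is the interpolation norm of the dual norms [12, Corollary 4.5.2]. The infima defining these norms are attained by Montel's theorem. Indeed, boundary values of a bounded, locally uniformly convergent sequence converge weakly, so convex norm bounds pass to the limit.

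Thus for each $\theta$ there are bounded holomorphic functions $M,G$ on $\mathbb S$ with
$$M(\theta)=\sqrt\tau/\|\sqrt\tau\|_{[\theta]},\qquad\mathrm{Tr}\,G(\theta)M(\theta)=1,$$
$$\|M(j+it)\|_{[j]}\le1,\qquad\|G(j+it)\|_{[j]}^*\le1\qquad(j=0,1).\tag{12}$$
Both norms are invariant under right multiplication by unitaries, so the maximum principle gives $\|G(z)M(z)\|_1\le1$ on $\mathbb S$. It also gives $\mathrm{Tr}\,GM\equiv1$. Hence the holomorphic function $GM$ is positive semidefinite, and therefore constant.

Equality in the Schwarz inequality gives $G(it)=M(it)^\dagger$ almost everywhere. By Morera's theorem, $M(z):=G(-\bar z)^\dagger$ extends $M$ holomorphically to $|\mathrm{Re}\,z|<1$. By (12), the extension is bounded independently of $\theta$ and $\tau$.

Let $\theta\to0$ along a sequence for which these functions converge locally uniformly. By (2), the limit has $M(0)=\sqrt\tau$. It satisfies (12) and $GM\equiv\tau$. This proves (i), since $g(it)g(it)^\dagger=\tau^{-1/2}G(it)M(it)\tau^{-1/2}=1$.

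Now write $G=G(1+it)$. It is invertible, and $G\sigma_tG^\dagger=\tau^2$. By (12),
$$\mathrm{Tr}\sqrt{G\sigma G^\dagger}\le1\qquad(\sigma\in\mathcal F).\tag{13}$$
Also by (12), $\sigma_t\le\sigma$ for some $\sigma\in\mathcal F$. Then $\sqrt{G\sigma G^\dagger}\ge\tau$, so (13) forces $\sigma=\sigma_t$. Thus $\sigma_t$ lies in $\mathcal F$ and maximizes the left side of (13). Differentiating in the direction $\sigma-\sigma_t$ gives
$$\mathrm{Tr}\,G^\dagger\tau^{-1}G\sigma\le\mathrm{Tr}\,G^\dagger\tau^{-1}G\sigma_t=1\qquad(\sigma\in\mathcal F),$$
which proves (ii). ∎

### B. Proof of Proposition 4

For real $u$, (12) gives $|\mathrm{Tr}\,G(z+iu)M(z)|\le1$ on $\mathbb S$, and the trace equals $1$ at $u=0$. Differentiating its real part in $u$ shows that $\mathrm{Tr}\,G'M$ is real on $\mathbb S$. It is therefore constant, and
$$\mathrm{Tr}\,G'M=-\mathrm{Tr}\,GM'=E_m(\tau)/2\qquad(|\mathrm{Re}\,z|<1).\tag{14}$$

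The function $\mathrm{Tr}\,G(z)\sqrt\tau$ is bounded by $1$ on $\mathrm{Re}\,z=0$ and by $\|\sqrt\tau\|_{[\theta]}$ on $\mathrm{Re}\,z=\theta$. The three-lines theorem gives $|\mathrm{Tr}\,G(x)\sqrt\tau|\le\|\sqrt\tau\|_{[\theta]}^{x/\theta}$ for $0\le x\le\theta$. Differentiation at $x=0$ yields the first inequality of (3).

By (14) and Cauchy's estimates,
$$\|M(-x+it)\|_{[0]}^2\le1+xE_m(\tau)+C_1x^2\qquad(0<x\le1/2),$$
with $C_1$ independent of $t$ and $\tau$. The function $z\mapsto M(-x+(1+x)z)$ equals $\sqrt\tau$ at $\theta=x/(1+x)$. Balancing its two boundary bounds by a scalar exponential gives
$$2\ln\|\sqrt\tau\|_{[\theta]}\le(1-\theta)(xE_m(\tau)+C_1x^2)=\theta(E_m(\tau)+C_1x).$$
Since $x\le3\theta/2$, the second inequality follows.

For (4), let $\ell(\psi)$ be the decreasing vector of squared Schmidt coefficients of an unnormalized vector $\psi$. Gheorghiu and Griffiths [22] proved that every separable operation satisfies the majorization
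$$\ell(\psi)\prec\sum_k\ell(L_k\psi).\tag{15}$$
The function $(\sum_i\ell_i^{p/2})^{2/p}$ is symmetric, concave and homogeneous. Hence $\sum_k\|L_k\psi\|_p^2\le\|\psi\|_p^2$.

Consequently, the linear map sending $N$ to the block row $(|k\rangle\otimes L_kN)_{k\in\mathcal K}$ contracts both endpoint norms. So does right multiplication by a contraction. Both endpoint norms are also submultiplicative under tensor products. These three properties pass to $\|\cdot\|_{[\theta]}$ directly from Definition 1. Apply them to $N=\sqrt\rho^{\otimes n}$, and take the polar decomposition of the block row. This gives (4). ∎

### C. Proof of Lemma 6

(i) For Schmidt coefficients proportional to $e^{\pm x/2}$, we have $c=1/\cosh x$ and
$$f(c)=\frac{(2\cosh(px/2))^{2/p}}{2\cosh x}.$$
Differentiation gives $a=f(c)\tanh(px/2)\coth x>0$ and (6). Since $1<p<2$, the right side of (6) has negative derivative for $x>0$ and tends to $0$ as $x\to\infty$. Finally, $\frac d{dc}(b/a)=ff''/a^2$, so $f''>0$.

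(ii) For every $\chi$,
$$\begin{aligned}\langle\chi|\Omega|\chi\rangle&=2\,\mathrm{Re}\,\bar\chi_{00}\chi_{11}-\kappa|\chi_{01}|^2-\kappa^{-1}|\chi_{10}|^2\\&\le2|\chi_{00}\chi_{11}|-2|\chi_{01}\chi_{10}|\le2|\det\chi|.\end{aligned}$$
Convexity of $f$ then gives $\langle\chi|W|\chi\rangle\le\|\chi\|_p^2$.

For a contact vector all these inequalities are equalities, and $2|\det\chi|=c\|\chi\|_2^2>0$. Up to a global phase, this means $\chi_{00},\chi_{11}>0$ and $\chi_{10}=\kappa\bar\chi_{01}$. Then $\Omega\chi=\Sigma\bar\chi$, so $\chi\chi^\dagger\Omega=\chi\chi^T\Sigma$ is fixed by $\sharp$. This proves the first two identities in (7). The third follows from the second and $\Omega^\sharp=\Omega^{-1}$.

(iii) The function $\phi(\sigma)=\mathrm{Tr}\,\sigma\cdot f(C(\sigma)/\mathrm{Tr}\,\sigma)$ is convex and homogeneous, so $\phi\le1$ on $\mathcal F$. By (W2) and Lemma 2(ii), $\mathrm{Tr}\,W_t\sigma\le\phi(\sigma)$ for all $\sigma\ge0$. Equality holds at the interior point $\sigma_t>0$. Thus $W_t$ is a subgradient of $\phi$ at $\sigma_t$.

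If $c_t=0$, then $\phi$ has gradient $1$ there, because $C$ is locally Lipschitz and $f'(0)=0$.

If $c_t>0$, then $\lambda_1$ in (W1) is simple and all $\lambda_k$ are positive. So $C$ is differentiable at $\sigma_t$, and $W_t=a+b\nabla C(\sigma_t)$. Let $\Phi$ be the projector onto $(|00\rangle+|11\rangle)/\sqrt2$. By (W3), choose $L$ so that $L\sigma_tL^\dagger$ is Bell-diagonal with largest weight on $\Phi$. Then
$$\mathrm{Tr}\,\sigma L^\dagger(2\Phi-1)L\le C(L\sigma L^\dagger)=C(\sigma),$$
with equality at $\sigma_t$. Hence $\nabla C(\sigma_t)=L^\dagger(2\Phi-1)L$.

This operator is minus the partial transpose of $\beta\beta^\dagger$, where $\beta$ is the image of $|01\rangle-|10\rangle$ under an element of $SL_2\otimes SL_2$. As $|\det\beta|=1$, suitable local bases give $\beta=\kappa^{1/2}|01\rangle-\kappa^{-1/2}|10\rangle$, and (5) follows. Finally, $\sigma_t\in\mathcal F$ and $\mathrm{Tr}\,W_t\sigma_t=1$ imply $\sigma_t\in\mathcal C_{W_t}$. ∎

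### D. Proof of Lemma 7

Work in the bases of (5). The matrix $W^{1/2}$ has nonnegative entries. Its block on $\mathrm{span}\{|00\rangle,|11\rangle\}$ has strictly positive entries.

(i) For a vector $v$ on $ABR$, put $\zeta=W^{1/2}v$ and $\varphi=g^\dagger\zeta$. Write $v_{ik},\zeta_{ik},\varphi_{ik}$ for their components along $|ik\rangle_{AB}$. Define $\hat v,\alpha\in\mathbb C^2\otimes\mathbb C^2$ by $\hat v_{ik}=\|v_{ik}\|_2$ and $\alpha=W^{1/2}\hat v$. Then
$$\|\varphi_{ik}\|_q\le\|\zeta_{ik}\|_2\le\alpha_{ik}.\tag{16}$$
Expand $\mathrm{Tr}(\varphi\varphi^\dagger)^m$ in blocks and apply Hölder's inequality to each term:
$$\|\varphi\|_q^q=\sum\mathrm{Tr}\big[\varphi_{i_1k_1}\varphi_{i_2k_1}^\dagger\cdots\varphi_{i_mk_m}\varphi_{i_1k_m}^\dagger\big]\le\sum\alpha_{i_1k_1}\alpha_{i_2k_1}\cdots\alpha_{i_1k_m}=\|\alpha\|_q^q.\tag{17}$$
By Lemma 6(ii), $\|\alpha\|_q\le\|\hat v\|_2=\|v\|_2$. Duality proves the claim. The same proof applies with $1$ in place of $W$.

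(ii) First let $\sigma_j=\psi\psi^\dagger$ with $\|\psi\|_p\le1$. We drop the index $j$ and pass to subsequences freely. Take $v=(W^{1/2}\otimes g)\psi$ in part (i). Then $\|\varphi\|_q\le1$ and $\langle\psi,\varphi\rangle=\|v\|_2^2\to1$.

Let $\hat v$ and $\alpha$ now denote their limits, so that $\|\alpha\|_q=1$. Since (17) is asymptotically tight, *each trace in (17) converges to the corresponding product of entries of $\alpha$.* The terms with constant indices show that both norms in (16) converge to $\alpha_{ik}$.

*Diagonal blocks.* Choose $\chi$ with $\|\chi\|_p=1=\langle\chi,\alpha\rangle$. Then $\langle W^{1/2}\chi,\hat v\rangle=1$, so $\chi$ is a contact vector and $\hat v=W^{1/2}\chi$. By Lemma 6(ii), $\hat v_{00}$ and $\hat v_{11}$ are nonzero. The triangle inequality for $\zeta_{00}$ is asymptotically tight. Hence $v_{00}$ and $v_{11}$ are asymptotically positive multiples of one unit vector $e$. With $U=g^\dagger e$, we obtain
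$$\zeta_{ii}=\alpha_{ii}e+o(1),\qquad\varphi_{ii}=\alpha_{ii}U+o(1),\qquad\|U\|_q\to1,$$
where $\alpha_{ii}>0$.

*Off-diagonal blocks.* Suppose $\alpha_{01}>0$, and put $e'=\zeta_{01}/\|\zeta_{01}\|_2$ and $V=g^\dagger e'$. We may assume $|\langle e,e'\rangle|\to r$. For real $\epsilon$ and $\vartheta$,
$$\|U+\epsilon e^{i\vartheta}V\|_q^q\le\|e+\epsilon e^{i\vartheta}e'\|_2^q .$$
Average over $\vartheta$. On the left, the coefficient of $\epsilon^2$ consists of $m^2$ traces. Each is obtained from $\mathrm{Tr}(UU^\dagger)^m$ by changing one $U$ to $V$ and one $U^\dagger$ to $V^\dagger$.

Up to normalization and $o(1)$, each of these traces is a term of (17). It is the term in which the cyclic sequence $i_1,k_1,i_2,k_2,\dots$ changes from $0$ to $1$ at the position of $V$, and back at the position of $V^\dagger$. So each trace tends to $1$, and
$$1+m^2\epsilon^2\le1+\big(m+m(m-1)r^2\big)\epsilon^2+O(\epsilon^4).$$
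Because $m\ge2$, this forces $r=1$. The same argument applies to $\zeta_{10}$ if $\alpha_{10}>0$. A block with $\alpha_{ik}=0$ tends to zero.

*Factorization.* We have shown that $\|\varphi-\beta\otimes U\|_q\to0$ for some fixed $\beta$ with $\|\beta\|_q=1$. Choose $\chi'$ and $\psi'$ of unit $p$-norm with $\langle\chi',\beta\rangle=1$ and $\langle\psi',U\rangle=\|U\|_q$. Pairing with $\varphi$ gives $\|\psi+\chi'\otimes\psi'\|_p\to2$.

The Schatten $p$-norm is uniformly convex, independently of the dimension [23]. Hence $\|\psi-\chi'\otimes\psi'\|_p\to0$. By (i), $(1\otimes g)\psi=\chi'\otimes g\psi'+o(1)$, and $\|v\|_2\to1$ shows that $\chi'$ is a contact vector. The partial trace in the statement is therefore within $o(1)$ of a nonnegative multiple of $\chi'\chi'^\dagger$.

*General $\sigma_j$.* The sequences above were arbitrary. So for each $\epsilon>0$ there is $\delta>0$, independent of $R$, $g$ and $X$, with the following property: if $\|\psi\|_p\le1$ and $\|(W^{1/2}\otimes g)\psi\|_2^2\ge1-\delta$, then the partial trace is within $\epsilon$ of $\mathcal C_W$. Write $\sigma_j$ as a mixture of operators $\psi\psi^\dagger$ with $\|\psi\|_p\le1$. By (i) and Markov's inequality, the weight of the components with value below $1-\delta$ tends to zero. Each component contributes trace at most one, and $\mathcal C_W$ is convex. This proves (ii). ∎

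### E. Proofs of Lemmas 9 and 10

*Lemma 9.* As a polynomial in $w^2$, $\mathcal P_Y$ has degree at most two. It is determined by its coefficient of $w^4$ and its values at $w=0$ and $w=1$. These are
$$\lambda^4\det(Y-Y^\sharp),\qquad\det(\lambda^2-YY^\sharp),\qquad\det(\lambda-Y)\det(\lambda+Y).$$
A product of two Hermitian matrices has a real characteristic polynomial. So all three expressions have real coefficients when $Y$ is Hermitian.

For $Y=\sigma(a+b\Omega)$, (7) gives $Y^\sharp=(b+a\Omega)\sigma\Omega$. Hence
$$Y-Y^\sharp=a(\sigma-\sigma^\sharp),\qquad YY^\sharp=\big[\sigma(a+b\Omega)(b+a\Omega)\sigma\big]\Omega .$$
The first matrix is Hermitian, and both $Y$ and $YY^\sharp$ are products of two Hermitian matrices. So the coefficients are again real.

Now exchange $a$ and $b$, and put $Y_*=\sigma(b+a\Omega)$. With $w=b/a$, the same formulas give $Y_*-Y_*^\sharp=w(Y-Y^\sharp)$ and $Y_*Y_*^\sharp=YY^\sharp$. Therefore
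$$\mathcal P_Y(\lambda,w)=\det\big((\lambda-Y_*)(\lambda+Y_*^\sharp)\big)=\det(\lambda-Y_*)\det(\lambda+Y_*).$$
Thus $\mathrm{Tr}\,Y_*$ is a signed sum of the $\lambda_k(w)$. If $\mathrm{Tr}\,Y=1$, then (7) gives $\mathrm{Tr}\,Y_*=(b+ac)/(a+bc)=y$. ∎

*Lemma 10.* The common zeros form an infinite algebraic subset of $\mathbb C^2$, and such a set is unbounded. On it $|y|=O(1+|w|)$. So there are common zeros with $w\to\infty$ and $y/w\to y_\infty$ for some $y_\infty\in\mathbb C$.

Let $\mathbf r_A,\mathbf r_B$ be the Bloch vectors of $\omega$. Then
$$\omega-\omega^\sharp=\tfrac12(\mathbf r_A\cdot\boldsymbol\sigma\otimes1+1\otimes\mathbf r_B\cdot\boldsymbol\sigma)$$
has eigenvalues $(\pm|\mathbf r_A|\pm|\mathbf r_B|)/2$. As $w\to\infty$, we have $w^{-8}\mathcal P_\omega(w\lambda,w)\to\lambda^4\det(\lambda-\omega+\omega^\sharp)$. Hence the signed sums of the $\lambda_k(w)/w$ tend to $\pm|\mathbf r_A|$ and $\pm|\mathbf r_B|$. It follows that
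$$(y_\infty^2-|\mathbf r_A|^2)(y_\infty^2-|\mathbf r_B|^2)=0$$
on the whole segment. Both factors are polynomials in the segment parameter, so one vanishes identically. An affine vector function of constant length is constant. ∎

### F. Proof of Proposition 11

We have $\|\xi\|_{[0]}\le1$ on $\mathrm{Re}\,z=0$ by Lemma 2(i). The same bound holds on $\mathrm{Re}\,z=1$ by Lemmas 2(ii), 6(iii) and 7(i). Hence
$$h(z)=1-\mathrm{Re}\,\mathrm{Tr}\sqrt\tau\,\xi(z)$$
is bounded, harmonic and nonnegative on $\mathbb S$. By Definition 3 and (14), $h(0)=0$ and $\partial_xh(0)=\Delta_m(\tau)/2$.

Harnack's inequality in the disc $|z-1/2|<1/2$ gives $h(x)\ge\frac x{1-x}h(1/2)$ for $0<x<1/2$. Thus $2h(1/2)\le\Delta_m(\tau)$. On the boundary, $\|\xi-\sqrt\tau\|_{[0]}^2\le2h$, and integration against $\mu$ proves (9). ∎

### G. Proof of Theorem 12

Every bounded holomorphic function $H$ on $\mathbb S$ satisfies
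$$\int|H-H(1/2)|^2d\mu\le2\int(\mathrm{Im}\,H)^2d\mu.\tag{18}$$
Indeed, $\int(H-H(1/2))^2d\mu=0$, so the real and imaginary parts of $H$ have equal variance.

Let $\omega_j$ be the marginal of $\tau_j$ on $AB$. Fix $m$ in Steps 1–3.

*Step 1: the parameters stay away from zero.* We claim that there is $c_0>0$ such that, for all large $j$, the extremal functions of $\omega_j$ have $c_t\ge c_0$ for almost every $t$.

For these functions, $M(z)G(z)$ is Hermitian on $\mathrm{Re}\,z=0$. It equals $\sigma_tW_t$ at $1+it$ and $\omega_j$ at $0$. Apply (18) to each coefficient of $\mathcal P_{M(z)G(z)}$. Lemmas 6(iii) and 9 give $\mathcal P_{\sigma_tW_t}=\mathcal P_{\omega_j}$ for almost every $t$.

If the claim fails, choose such points $t_j$ with $c_{t_j}\to0$, and take a limit point $(\sigma,W)$ of the corresponding pairs. Then $C(\sigma)=0$. Also $0\le W\le1$, because $\|W_{t_j}\|=a+b\to1$. Since $\mathrm{Tr}\,\sigma\le1=\mathrm{Tr}\,W\sigma$, we get $\sigma W=\sigma$. Hence $\mathcal P_\rho=\mathcal P_\sigma$. Setting $w=0$ and using (W1) gives $C(\rho)=0$, a contradiction.

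The tangent operators with $c\ge c_0$ form a compact set, since $W\ge0$ implies $\kappa^{\pm1}\le a/b$.

*Step 2: continuation of the conditional states.* Let $X_j$ be tests with $\mathrm{Tr}_{R_j}X_j\tau_j\to Y$. For $u\in[0,1/2]$, put
$$X_{j,u}=1-u+uX_j,\qquad Y_{j,u}=\mathrm{Tr}_{R_j}X_{j,u}\tau_j,\qquad Y_u=(1-u)\rho+uY.$$
Take $M,g,g_R,\xi$ as in Proposition 11 for $\tau_j$, and define
$$\eta(z)=g_R(z)M(z),\qquad T_{j,u}(z)=\mathrm{Tr}_{R_j}\big[X_{j,u}\,\eta(z)\sqrt{\tau_j}\big]\,g(z).$$
On the boundary, $\|\eta\|_{[0]}\le1$ by Lemmas 2 and 7(i), and $\|g\|^2\le f(1)\le2$. So the holomorphic functions $T_{j,u}$ are uniformly bounded.

By (9), we may pass to a subsequence along which $\|\xi-\sqrt{\tau_j}\|_{[0]}\to0$ at almost every boundary point. Recall that $\xi=g\eta$. At such points,
$$T_{j,u}(it)=g(it)^\dagger Y_{j,u}\,g(it)+o(1),\tag{19}$$
$$T_{j,u}(1+it)=\mathrm{Tr}_{R_j}\big[X_{j,u}\,\eta\eta^\dagger\big]\,g^\dagger g+o(1).\tag{20}$$
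The main term of (19) is Hermitian. In (20), $MM^\dagger\in\mathcal F$ and $\mathrm{Tr}\,g^\dagger g\,\eta\eta^\dagger=\|\xi\|_{[0]}^2\to1$. By Step 1, every limit point $W$ of $g^\dagger g$ is a tangent operator. Along the corresponding subsequence, $\mathrm{Tr}\,W\eta\eta^\dagger\to1$. Lemma 7(ii) therefore shows that every limit point of (20) has the form $\sigma W$ with $\sigma\in\mathcal C_W$.

*Step 3: a common zero.* Let $\gamma(\cdot)$ be any coefficient of $\mathcal P$, viewed as a polynomial function of the matrix. By Step 2 and Lemma 9, $\mathrm{Im}\,\gamma(T_{j,u})\to0$ almost everywhere on $\partial\mathbb S$. Bounded convergence and (18) give constants $\gamma_{j,u}$ such that $\gamma(T_{j,u})-\gamma_{j,u}\to0$ in $L^2(\mu)$.

We identify these constants near $z=0$. Since $0\le Y_{j,u}\le\omega_j$, the main term of (19) equals $G(it)^\dagger NG(it)$, where $G=\sqrt{\omega_j}\,g$ and $N$ is a contraction independent of $t$. By Lemma 2 and Cauchy's estimate, this is $Y_{j,u}+O(|t|)$, uniformly in $j$. Restricting to $\{it:|t|\le\epsilon\}$ gives $\limsup_j|\gamma_{j,u}-\gamma(Y_u)|=O(\epsilon)$ for every $\epsilon>0$. Hence $\gamma(T_{j,u})\to\gamma(Y_u)$ in $L^2(\mu)$.

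Along a further subsequence, this convergence holds almost everywhere, for all coefficients and all rational $u$. Fix one point $1+it$ where it holds and where Step 2 applies. Let both factors in (20) converge there. The first factor is affine in $u$, so one subsequence serves for all $u$.

We obtain a tangent operator $W$, *independent of $u$*, and operators $\sigma_u\in\mathcal C_W$ with $\mathcal P_{Y_u}=\mathcal P_{\sigma_uW}$. This holds for rational $u$, and hence for all $u$ by continuity. Moreover,
$$\mathrm{Tr}\,\sigma_uW=\lim_j\mathrm{Tr}\,X_{j,u}\xi\xi^\dagger=\mathrm{Tr}\,Y_u\ge1/2.$$
Put $\rho_u=Y_u/\mathrm{Tr}\,Y_u$. By homogeneity and Lemma 9, all the polynomials $\mathcal Q_{\rho_u}$ vanish at the point (8) attached to $W$.

*Step 4: varying $m$.* The states $\rho_u$ form a segment that does not depend on $m$. Step 3 gives a common zero $(y,w)$ for each $m\ge2$, and these zeros are distinct. Indeed, $(y,w)$ determines $c>0$ by (8), and for fixed $c$ the right side of (6) is strictly decreasing in $p$. Lemma 10 now gives
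$$Y_A=(\mathrm{Tr}\,Y)\rho_A\quad\text{or}\quad Y_B=(\mathrm{Tr}\,Y)\rho_B.\tag{21}$$
This holds for every limit $Y$ obtained from tests along any subsequence.

*Step 5: from tests to mutual information.* We use the following observation.

**(T)** If $Z\in\{A,B,AB\}$ and $I(Z:R_j)$ is bounded away from zero, then some sequence of tests has a limit point $Y$ with $Y_Z\ne(\mathrm{Tr}\,Y)\rho_Z$.

To see this, recall that the conditional entropy is continuous uniformly in the dimension of the conditioning system [24]. So $\|\tau_{ZR_j}-\tau_Z\otimes\tau_{R_j}\|_1$ is bounded away from zero. Expand this difference in the Pauli operators of $Z$. Along a subsequence, one fixed coefficient has trace norm bounded away from zero. It is a traceless Hermitian operator on $R_j$, and the projector onto its positive part is the required test.

Suppose that $I(A:R_j)$ and $I(B:R_j)$ are both bounded away from zero along a subsequence. By (T), along a common further subsequence, one sequence of tests violates the first equality in (21) and another violates the second. All but at most two of their convex combinations violate both. This contradicts (21). ∎

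### H. Proof of Lemma 13

Suppose the conclusion fails. By symmetry and by passing to a subsequence, assume that $I(A:R_j|B)\to0$ while $I(AB:R_j)$ is bounded away from zero. Measure the tests given by (T), and call the binary outcome $X$. By data processing, a limit state on $ABX$ has $I(A:X|B)=0$, although $X$ is correlated with $AB$.

By [25], a state with $I(A:X|B)=0$ has the form $\bigoplus_iq_i\,\tau_{AB_i'}\otimes\tau_{B_i''X}$ for a decomposition $B=\bigoplus_iB_i'\otimes B_i''$. Since $\rho$ is entangled, some $B_i'$ has dimension at least two. As $B$ is a qubit, this $B_i'$ is all of $B$. Then $X$ is independent of $AB$, a contradiction. ∎

### I. Proof of Theorem 15

Apply a uniformly random permutation to the output pairs and include it in $K$. This leaves $S(Z^l|K)$ unchanged and makes all one-pair marginals equal.

*The mutual information.* Let $\tau'$ be the recorded output of the same operation on the input $(\rho_A\otimes\rho_B)^{\otimes n}$, with all indices kept. Conditionally on $K$, it is a product state. For $1<\alpha\le2$, data processing for the Petz–Rényi divergence [26] gives
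$$I(A^l:B^l|K)_\tau\le D(\tau\|\tau')\le D_\alpha(\tau\|\tau')\le nD_\alpha(\rho\|\rho_A\otimes\rho_B)+\frac\alpha{\alpha-1}\log\frac1P .$$
Letting $n\to\infty$ and then $\alpha\to1$, we get
$$I(A^l:B^l|K)_\tau\le nI(A:B)_\rho+o(n).\tag{22}$$

*Reduction to full rank.* Mix $\tau$ with the maximally mixed state. Choose the weight below $1/n$, and so small that every entropy changes by at most $1$ and $\sqrt\tau$ changes by at most $1$ in $\|\cdot\|_{[1]}$ for each $m\le n$. We keep the name $\tau$. Then (22) still holds, and by (2), (4) holds with an extra factor $2$. The common one-pair marginal $\omega_n$ has full rank and tends to $\rho$.

*The deficits.* Put $R_i=KA^{i-1}B^{i-1}$ and $\Delta_{m,i}=\Delta_m(\tau_{A_iB_iR_i})\ge0$. The sum telescopes:
$$\sum_{i=1}^l\Delta_{m,i}=E_m(\tau)-lE_m(\omega_n)-E_m(\tau_K).$$
Use the first inequality of (3) for $\tau$, the second for $\omega_n$, and $E_m(\tau_K)\ge0$. Together with (4), this gives
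$$\sum_{i}\Delta_{m,i}\le\frac2\theta\Big(\ln\frac2{\sqrt P}+n\ln\|\sqrt\rho\|_{[\theta]}-l\ln\|\sqrt{\omega_n}\|_{[\theta]}\Big)+lC_0\theta,$$
where $C_0$ is the two-qubit constant. Divide by $l$, let $n\to\infty$, and then let $\theta\to0$. We obtain $l^{-1}\sum_i\Delta_{m,i}\to0$ for each $m$. Hence the average over $i$ of
$$\delta_i=\sum_{m\ge2}2^{-m}\min\{1,\Delta_{m,i}\}$$
tends to zero. Theorem 12 now implies
$$\frac1l\sum_i\min\{I(A_i:R_i),I(B_i:R_i)\}\to0.\tag{23}$$
Indeed, the summands are bounded. If (23) failed, a fixed fraction of them would stay above a positive constant along a subsequence. Among those we could choose indices with $\delta_i\to0$, contradicting Theorem 12.

*Decoupling.* The chain rule and strong subadditivity give
$$\begin{aligned}I(A^l:B^l|K)&\ge\sum_iI(A_i:B_i|R_i)\\&=l\,I(A:B)_{\omega_n}+\sum_i\big[I(A_iB_i:R_i)-I(A_i:R_i)-I(B_i:R_i)\big].\end{aligned}$$
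By (22), the last sum is at most $o(n)$. Adding (23) yields
$$\frac1l\sum_i\min\{I(A_i:R_i|B_i),I(B_i:R_i|A_i)\}\to0 .$$
Lemma 13, with the same selection of indices, gives $l^{-1}\sum_iI(A_iB_i:R_i)\to0$. Finally,
$$lS((\omega_n)_Z)\ge S(Z^l|K)\ge\sum_iS(Z_i|R_i)\ge lS((\omega_n)_Z)-\sum_iI(A_iB_i:R_i),$$
which proves the theorem. ∎

### J. Proof of Theorem 16

*Direct part.* If $\rho$ is separable, the decoder prepares $\rho^{\otimes n}$ by itself. Otherwise, let $s_A>S(\rho_A)$ and $s_B>S(\rho_B)$. Each party projects onto the typical subspace of its marginal [3] and substitutes a fixed vector on failure. Both projections succeed with probability tending to one, so the fidelity tends to one.

*Converse part.* It suffices to prove (11). By symmetry, let $s_A<S(\rho_A)$. Suppose that for infinitely many $n$ a scheme has fidelity at least $2^{-\epsilon_nn}$, where $\epsilon_n\to0$. We may assume $\epsilon_n\ge n^{-1/2}$. Put $\delta=\epsilon_n^{1/4}$, $n'=\lceil\delta n\rceil$ and $l=n-n'$.

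Fix a product of informationally complete qubit measurements, and let $P_\rho$ be its outcome distribution on $\rho$. After the scheme, measure $n'$ output pairs chosen uniformly at random and discard them. Accept if their empirical distribution is within $\delta$ of $P_\rho$ in $\ell_1$-distance. The extended procedure is a separable operation that still satisfies (10).

To analyze it, imagine that all $n$ output pairs are measured. Let $\mathcal T$ be the event that the full empirical distribution is within $\delta/2$ of $P_\rho$. Under $\rho^{\otimes n}$, this event fails with probability exponentially small in $\delta^2n$. Since $\delta^2/\epsilon_n\to\infty$, monotonicity of the fidelity shows that the actual output satisfies
$$\Pr(\mathcal T)\ge\tfrac14\,2^{-2\epsilon_nn}$$
for large $n$.

For every fixed outcome string, Hoeffding's bound for sampling without replacement [27] applies. It shows that the sampled and full empirical distributions differ by more than $\delta/2$ with probability exponentially small in $\delta^2n'\ge\epsilon_n^{3/4}n$. This is negligible compared with $2^{-2\epsilon_nn}$.

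The acceptance probability is therefore at least $\frac182^{-2\epsilon_nn}$ for large $n$. Conditionally on acceptance, the full empirical distribution is within $3\delta/2$ of $P_\rho$ with probability tending to one. Since $n'/n\to0$, the expected empirical distribution of the remaining $l$ pairs tends to $P_\rho$. By informational completeness, their average marginal tends to $\rho$.

Theorem 15 now gives $S(A^l|K)=nS(\rho_A)+o(n)$. But (10) gives $S(A^l|K)\le s_An$, a contradiction. ∎

### K. Proof of Corollary 17

Concatenate the two conversions, with Kraus indices $K_1$ and $K_2$. Let $\pi$ be the intermediate state, averaged over $K_1$. By Theorem 15,
$$nS(\rho_Z)+o(n)=S(Z^l|K_1K_2)\le S(Z^l|K_2).$$
Purify $\pi$ by a system $E$. For $Z=A$, (15) applied across the cut $A:BE$ gives $S(A^l|K_2)\le S(\pi_A)$. The case $Z=B$ is symmetric. For $Z=AB$, we have $S(A^lB^l|K_2)=S(E|K_2)\le S(\pi)$.

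In each case, Fannes' inequality gives $S(\pi_Z)=rnS(\omega_Z)+o(n)$. This proves the three inequalities. The state $\omega$ is necessarily entangled, so for a two-qubit $\omega$ the roles of the two states can be exchanged. ∎

## VII. Conclusion

We have determined the first-order rate region of LOCC compression for all two-qubit states. For an entangled two-qubit state, separate Schumacher compression by the two parties is optimal, and neither communication nor classical memory lowers the rate. The reason is that a protocol which returns the copies cannot remove any of their entropy to first order, even with the help of its own record.

Three questions remain open. First, our proof uses compactness and gives no explicit exponent in (11). Second, the second-order region found in [1] for pure states is not determined here for mixed states. Third, Theorem 16 cannot hold verbatim in higher dimensions, because a separable tensor factor can be discarded and prepared again. It would be interesting to know whether every saving in higher dimensions comes from a reduction that is already possible on one copy.
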